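# A ONE-NET PROOF OF THE SAMPLE-COMPLEXITY GAP IN BILINEAR ATTENTION SCORE ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent paper shows that estimating a rank-$r$ attention score matrix from noisy rank-1 measurements takes order $d/r$ times fewer samples than estimating a full $d\times d$ matrix. We give a short, self-contained proof under the same assumptions. Completing two squares bounds the excess squared loss from below by a single sublinear function. One net argument for this function replaces the separate analyses of curvature and noise, for both rank-constrained and nuclear norm penalized least squares. Assouad's argument on one hypercube supplies all the lower bounds. The conclusion also improves: the rate $\sigma^2rd/n$ holds as soon as $n\gtrsim rd$, with no logarithmic term in the error or the sample size.

## 1 INTRODUCTION

An attention head (Vaswani et al., 2017) scores a pair of tokens by a bilinear form whose rank is capped by the width of the head. Anonymous (2027), hereafter *the source paper*, determines the statistical value of this cap. Its main result, Theorem 5, combines minimax lower bounds with least-squares upper bounds to separate the sample complexities of the full and rank-$r$ classes by a factor of order $d/r$.

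Its upper bounds follow the usual two-part plan. The small-ball method controls the curvature of the loss, and an operator-norm estimate controls the noise. The second part introduces the requirement $n\gtrsim d\log d$ for the optimal rate. This raises two questions. Must the two parts be treated separately? Is the logarithm necessary?

We show that the answer to both is no. Our contributions are the following.

- We prove the rank-constrained upper bound with one net and two scalar Chernoff bounds, and remove its logarithmic term (Theorem 2).
- We deduce the nuclear norm bound from the same lemmas, with no further probability (Theorem 3).
- We obtain the lower bounds for both classes, in probability and in expectation, from one construction with no case distinctions (Theorem 1).

Together these recover Theorems 1–5 and Corollary 1 of the source paper. We use none of its lemmas and quote no concentration or empirical-process theorem. We do not revisit its experiments or appendix extensions.

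### 1.1 Related Work

**Estimation under rank-1 measurements.** The closest earlier argument is the $\ell_1/\ell_2$ restricted isometry, which compares the average absolute measurement of a low-rank matrix with its Frobenius norm (Cai and Zhang, 2015; Chen et al., 2015; Charisopoulos et al., 2019). It has a precursor in Candès et al. (2013). Our Lemma 3 is this argument with the noise placed inside the summand, and its net is a two-factor version of the one in Candès and Plan (2011). Cai and Zhang treat the noise separately, and show that their constrained estimator is rate-optimal when $n\gtrsim d\log d$ or $n\asymp rd$. McRae (2026) bounds the error of all second-order critical points of the factored problem when $n\gtrsim rd\log d$, in terms of the operator norm of the noise matrix.

**Curvature and noise.** Separate control of the two terms underlies the analyses of Negahban et al. (2012), Mendelson (2015), and Hamidi and Bayati (2022). We borrow two general ideas. Liang et al. (2015) use the quadratic part of the loss to offset the noise, and Mendelson (2016) handles the largest coordinates in a multiplier sum separately. Our contribution is the reduction in Lemma 2, which turns these ideas into a sublinear lower bound that a fixed-resolution net can control.

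**Lower bounds and convex estimation.** Our lower bound is a direct application of the method of Assouad (1983); see also Yu (1997). Hypotheses supported on $r$ rows or columns appear in Rohde and Tsybakov (2011). The two matrix decompositions in Appendix B.3 are standard (Candès et al., 2006; Recht et al., 2010). For the Lasso, Bellec et al. (2018) showed that the penalty need not dominate the dual norm of the noise.

## 2 BILINEAR SCORING MODEL

### 2.1 Observation Model and Parameter Classes

The observations are the input pairs and the responses

$$y_i=x_{1,i}^\top M^*x_{2,i}+\epsilon_i,\qquad i=1,\dots,n,$$

where all input vectors and noise variables are mutually independent. For some $K\ge1$, each input $x\in\mathbb R^d$ satisfies

$$\mathbb E x=0,\qquad \mathbb E xx^\top=I_d,\qquad \mathbb E e^{\langle u,x\rangle^2/K^2}\le2\quad\text{whenever }\|u\|_2=1. \tag{1}$$

The last condition is $\|\langle u,x\rangle\|_{\psi_2}\le K$. The coordinates of $x$ may be dependent. For the upper bounds, the noise need only satisfy

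$$\mathbb E e^{s\epsilon_i}\le e^{\sigma^2s^2/2}\qquad(s\in\mathbb R), \tag{2}$$

with $\sigma>0$. Expanding at $s=0$ gives $\mathbb E\epsilon_i=0$ and $\mathbb E\epsilon_i^2\le\sigma^2$. For the lower bounds, $\epsilon_i\sim\mathcal N(0,\sigma^2)$.

For $B>0$ and $1\le r\le d$, let

$$\mathcal M_r(B)=\{M\in\mathbb R^{d\times d}:\operatorname{rank}M\le r,\ \|M\|_F\le B\}.$$

The full-matrix class is $\mathcal M_d(B)$. We write $k_r=\min\{2r,d\}$ and $t_\eta=\log(8/\eta)$ for $\eta\in(0,1)$. Positive constants $c_K,C_K$ depend only on $K$.

### 2.2 Prediction Risk and Estimation Error

Put $z_i(\Delta)=x_{1,i}^\top\Delta x_{2,i}$. Conditioning on $x_{2,i}$ gives

$$\mathbb E z_i(\Delta)=0,\qquad \mathbb E z_i(\Delta)^2=\|\Delta\|_F^2. \tag{3}$$

Every statement below about squared Frobenius error is therefore also a statement about excess prediction risk.

## 3 LOWER BOUNDS

**Theorem 1 (Lower bound for every rank).** *Under Gaussian noise, for all $1\le r\le d$, $n\ge1$ and $B>0$, every estimator $\widehat M$ satisfies*

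$$\sup_{M\in\mathcal M_r(B)}\Pr\nolimits_M\left\{\|\widehat M-M\|_F^2\ge\frac1{96}\min\Big\{B^2,\frac{\sigma^2rd}{n}\Big\}\right\}\ge\frac14 .$$

*Proof sketch.* Fill the first $r$ rows with small random signs. Each sign is misidentified with probability at least $3/8$, so with probability at least $1/4$ a sixth of them are wrong. Appendix A has the complete proof.

Since $rd\ge(2dr-r^2)/2$, this gives Corollary 1 of the source paper with $a=1/192$ and $\eta_0=1/4$. Markov's inequality then gives its expectation bounds, Theorems 1 and 2, with $c=1/768$.

## 4 UPPER BOUNDS

Let $\widehat{\mathcal R}_n(M)=n^{-1}\sum_i(y_i-z_i(M))^2$ be the empirical risk.

**Theorem 2 (Rank-constrained least squares).** *Assume (1), (2) and $M^*\in\mathcal M_r(B)$. If $n\ge C_K(k_rd+t_\eta)$, then with probability at least $1-\eta$ every minimizer $\widehat M$ of $\widehat{\mathcal R}_n$ over $\mathcal M_r(B)$ satisfies*

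$$\|\widehat M-M^*\|_F^2\le C_K\sigma^2\,\frac{k_rd+t_\eta}{n}. \tag{4}$$

This implies both bounds of Theorem 3 in the source paper, under the weaker of its two sample size conditions.

*Proof sketch.* Take $\rho$ of order $\sigma\sqrt{(k_rd+t_\eta)/n}$. Let $w_i$ be $\epsilon_i$ clipped at level $4\sigma^2/\rho$, and set

$$F(\Delta)=\frac1n\sum_{i=1}^n\Big(|z_i(\Delta)|-\frac{w_i}{\rho}\,z_i(\Delta)\Big). \tag{5}$$

Completing squares shows that, with high probability, $F(\Delta)\le3\rho$ whenever $M^*+\Delta$ fits the data at least as well as $M^*$. The mean of $F(\Delta)$ is comparable to $\|\Delta\|_F$, and $F$ obeys the triangle inequality. A net therefore gives $F(\Delta)\gtrsim\|\Delta\|_F$ for all low-rank $\Delta$, so the error is $O(\rho)$. Appendices B.1 and B.2 have the complete proof. The clipping occurs only in the analysis.

### 4.1 A Convex Estimator

**Theorem 3 (Nuclear norm penalized least squares).** *Assume (1), (2) and $\operatorname{rank}M^*\le r$. Let $n\ge C_K(rd+t_\eta)$ and fix any $\lambda\ge c_K\sigma\sqrt{(d+t_\eta)/n}$. With probability at least $1-\eta$, every minimizer $\widehat M_\lambda$ of $\widehat{\mathcal R}_n(M)+\lambda\|M\|_*$ over $\mathbb R^{d\times d}$ satisfies*

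$$\|\widehat M_\lambda-M^*\|_F^2\le C_K\,r\lambda^2 .$$

*Proof sketch.* The triangle inequality extends the lower bound on $F$ to all matrices, at the cost of a nuclear norm term. The penalty cancels that term. Appendix B.3 has the complete proof.

The smallest admissible $\lambda$ gives the rate $\sigma^2r(d+t_\eta)/n$. The larger penalty chosen in the source paper gives its Theorem 4, as checked at the end of Appendix B.3.

## 5 SAMPLE-COMPLEXITY SEPARATION

Let $n_r(\alpha,\eta)$ be the least $n\ge1$ for which some estimator satisfies $\Pr_M\{\|\widehat M-M\|_F^2>\alpha\}\le\eta$ for all $M\in\mathcal M_r(B)$.

**Theorem 4 (Full versus low-rank estimation).** *Assume (1) and Gaussian noise. For $0<\eta<1/4$, $0<\alpha<B^2/96$ and $1\le r\le d$,*

$$\frac{\sigma^2rd}{96\,\alpha}\ \le\ n_r(\alpha,\eta)\ \le\ C_K(rd+t_\eta)\max\Big\{1,\frac{\sigma^2}{\alpha}\Big\}.$$

*In particular, if $\alpha\le\sigma^2$, then $n_d(\alpha,\eta)/n_r(\alpha,\eta)\asymp d/r$, with constants depending only on $K$ and $\eta$.*

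*Proof.* If $n<\sigma^2rd/(96\alpha)$, the threshold in Theorem 1 exceeds $\alpha$. Every estimator then fails with probability at least $1/4>\eta$ in the worst case. The upper bound follows from Theorem 2 and $k_r\le2r$. ∎

The remaining assertions of the source paper's Theorem 5 are immediate. At $r=d$, the bound (4) is at most $C_K\sigma^2d(d+t_\eta)/n$. With $u=r/d$, the ratio $k_rd/(2dr-r^2)$ equals $2/(2-u)$ for $u\le1/2$ and $1/(u(2-u))$ otherwise, so it lies in $[1,4/3]$.

The source paper obtains the separation when $\sigma^2rd/\alpha$ dominates both $rd$ and $d\log(2d)$. Theorem 4 needs only the first condition.

## 6 CONCLUSION

The $d/r$ separation follows from one hypercube and one net. Keeping curvature and noise in the same sublinear function shortens the proof, and shows that both least-squares estimators attain the rate $\sigma^2rd/n$ from $n\asymp rd$ onward. The best dependence on $K$ is not addressed here.

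---

**Appendix organization.** Appendix A proves Theorem 1, and Appendix B proves Theorems 2 and 3. Appendix C compares the argument with earlier ones.

## A MINIMAX LOWER BOUNDS

*Proof of Theorem 1.* Put $p=rd$ and $\delta^2=\min\{B^2,\sigma^2p/n\}/(16p)$. For $s\in\{\pm1\}^{r\times d}$, let $M_s\in\mathcal M_r(B)$ have $\delta s$ as its first $r$ rows and zeros elsewhere. Let $P_s$ be the law of the sample under $M_s$.

Suppose $s$ and $s'$ differ in one entry $j$. Given the inputs, the two response vectors are Gaussian with covariance $\sigma^2I_n$, and their means are at distance

$$D=\Big(\sum_i z_i(M_s-M_{s'})^2\Big)^{1/2}.$$

The total variation distance between these Gaussians is $\Pr\{|g|\le D/(2\sigma)\}\le D/(2\sigma)$, where $g$ is standard normal. The inputs have the same law under both hypotheses, and $\mathbb ED^2=4n\delta^2$ by (3). Hence $\mathrm{TV}(P_s,P_{s'})\le\delta\sqrt n/\sigma\le1/4$.

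Let $\hat s$ be the sign pattern of the first $r$ rows of $\widehat M$, with $\operatorname{sign}0=1$. Then

$$P_s\{\hat s_j\ne s_j\}+P_{s'}\{\hat s_j\ne s'_j\}\ge1-\mathrm{TV}(P_s,P_{s'})\ge\tfrac34 .$$

Draw $s$ uniformly, and let $H\le p$ count the entries where $\hat s$ and $s$ differ. Averaging over $s$ and summing over $j$ gives

$$\frac{3p}8\le\mathbb EH\le\frac p6+\frac{5p}6\Pr\{H\ge p/6\}.$$

So $\Pr\{H\ge p/6\}\ge1/4$, and the same holds under some $P_s$. Finally, $\|\widehat M-M_s\|_F^2\ge\delta^2H$, and $\delta^2p/6$ is the stated threshold. ∎

## B UPPER BOUNDS UNDER RANK-1 MEASUREMENTS

For an integer $k\ge1$, which may exceed $d$, define

$$\gamma=\frac1{12K^6},\qquad h=\frac\gamma6,\qquad N_k=\frac{48K^4}{h^2}\Big(2kd\log\frac3h+t_\eta\Big).$$

Thus $N_k\le C_K(kd+t_\eta)$ and $N_k\le kN_1$. Lemmas 2 and 3 concern any fixed $k$ and $\rho>0$ satisfying

$$n\ge N_k,\qquad n\rho^2\ge\sigma^2N_k. \tag{6}$$

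Put $L=4\sigma^2/\rho$, let $w_i$ be the point of $[-L,L]$ nearest to $\epsilon_i$, and define $F$ by (5). As a seminorm minus a linear function, $F$ is *sublinear*:

$$F(\Delta+\Delta')\le F(\Delta)+F(\Delta'),\qquad F(c\Delta)=cF(\Delta)\quad(c\ge0).$$

### B.1 A sublinear lower bound for the loss

**Lemma 1 (Moments of one score).** *For fixed $\Delta$, the score $z=z_i(\Delta)$ satisfies*

$$\mathbb E|z|^p\le p!\,K^{2p}\|\Delta\|_F^p\quad(p=1,2,\dots),\qquad 2\gamma\|\Delta\|_F\le\mathbb E|z|\le\|\Delta\|_F .$$

*Proof.* Assume $\|\Delta\|_F=1$ and drop the index $i$. By the singular value decomposition, $\|\Delta x_2\|_2^2$ is a convex combination of squares $\langle v_j,x_2\rangle^2$ with unit vectors $v_j$. Convexity and (1) give $\mathbb Ee^{\|\Delta x_2\|_2^2/K^2}\le2$.

Write $z=\langle\theta,x_1\rangle\|\Delta x_2\|_2$, where the unit vector $\theta$ depends only on $x_2$. Since $e^{|ab|}\le(e^{a^2}+e^{b^2})/2$, we get $\mathbb Ee^{|z|/K^2}\le2$. Expanding the exponential proves the first claim.

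By (3) and Cauchy–Schwarz, $\mathbb E|z|\le1$ and $1=(\mathbb Ez^2)^2\le\mathbb E|z|\,\mathbb E|z|^3\le6K^6\,\mathbb E|z|$. ∎

**Lemma 2 (Reduction to $F$).** *With probability at least $1-e^{-t_\eta}$, every $\Delta\in\mathbb R^{d\times d}$ satisfies*

$$\widehat{\mathcal R}_n(M^*+\Delta)-\widehat{\mathcal R}_n(M^*)\ge2\rho F(\Delta)-6\rho^2. \tag{7}$$

*Proof.* For real $z,\epsilon,w$, expanding $\frac12(|z|-2\rho)^2+\frac12(z-2(\epsilon-w))^2\ge0$ gives

$$z^2-2\epsilon z\ \ge\ 2(\rho|z|-wz)-2\rho^2-2(\epsilon-w)^2 .$$

The left side of (7) is the average of $z_i(\Delta)^2-2\epsilon_iz_i(\Delta)$. So (7) holds whenever $\sum_i(\epsilon_i-w_i)^2\le2n\rho^2$.

For an independent standard normal $g$, (2) gives

$$\mathbb Ee^{\epsilon_i^2/(4\sigma^2)}=\mathbb Ee^{g\epsilon_i/(\sqrt2\sigma)}\le\mathbb Ee^{g^2/4}=\sqrt2 .$$

Also $(\epsilon_i-w_i)^2\le\max\{0,\epsilon_i^2-L^2\}$. Using $\sqrt2e^{-u}\le1/u$ for $u>0$, we obtain

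$$\mathbb Ee^{(\epsilon_i-w_i)^2/(4\sigma^2)}\le1+\sqrt2\,e^{-L^2/(4\sigma^2)}\le1+\frac{\rho^2}{4\sigma^2}\le e^{\rho^2/(4\sigma^2)} .$$

By independence and Markov's inequality, the sum exceeds $2n\rho^2$ with probability at most $e^{-n\rho^2/(4\sigma^2)}$. This is at most $e^{-t_\eta}$ by (6). ∎

**Lemma 3 (Size of $F$ on low-rank matrices).** *With probability at least $1-2e^{-t_\eta}$,*

$$\gamma\|\Delta\|_F\le F(\Delta)\le2\|\Delta\|_F\qquad\text{whenever }\operatorname{rank}\Delta\le k. \tag{8}$$

*Proof.* **Step 1: one matrix.** Fix $\Delta$ with $\|\Delta\|_F\le1$, and let $Y_i$ be the summands in (5). Since $z_i(\Delta)$ is centered and independent of $w_i$, we have $\mathbb EY_i=\mathbb E|z_i(\Delta)|$. Lemma 1 then gives $2\gamma\|\Delta\|_F\le\mathbb EF(\Delta)\le1$.

Put $v=2+4\sigma^2/\rho^2$. The factor $1+|w_i|/\rho$ is at most $v$, and its second moment is also at most $v$. Hence $\mathbb E|Y_i|^p\le p!\,K^{2p}v^{p-1}$ for $p\ge2$. For $|s|K^2v\le1/2$, it follows that

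$$\mathbb Ee^{sY_i}\le1+s\,\mathbb EY_i+\sum_{p\ge2}|s|^pK^{2p}v^{p-1}\le\exp\big(s\,\mathbb EY_i+2s^2K^4v\big).$$

Apply Markov's inequality with $s=\pm h/(4K^4v)$. Since (6) implies $n/v\ge N_k/6$,

$$\Pr\{|F(\Delta)-\mathbb EF(\Delta)|>h\}\le2e^{-nh^2/(8K^4v)}\le2(h/3)^{2kd}e^{-t_\eta}. \tag{9}$$

**Step 2: the net.** Let $\mathcal T=\{\Delta:\operatorname{rank}\Delta\le k,\ \|\Delta\|_F\le1\}$. By the singular value decomposition, $\mathcal T$ consists of the products $UV$ with $U\in\mathbb R^{d\times k}$, $\|U\|_{\rm op}\le1$ and $V\in\mathbb R^{k\times d}$, $\|V\|_F\le1$.

In each of these two unit balls, choose a maximal $h$-separated set for the corresponding norm. It is an $h$-net, and comparing volumes shows that it has at most $(1+2/h)^{kd}\le(3/h)^{kd}$ points. By (9), with probability at least $1-2e^{-t_\eta}$, every product $\Delta'=U'V'$ of net points satisfies

$$2\gamma\|\Delta'\|_F-h\le F(\Delta')\le1+h .$$

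**Step 3: all of $\mathcal T$.** The identity $UV=U'V'+(U-U')V+U'(V-V')$ writes each $\Delta\in\mathcal T$ as

$$\Delta=\Delta'+hE_1+hE_2,\qquad E_1,E_2\in\mathcal T .$$

By sublinearity, $S=\max_{\mathcal T}F$ satisfies $S\le1+h+2hS$, so $S\le2$. If $\|\Delta\|_F=1$, then $\|\Delta'\|_F\ge1-2h$, and

$$F(\Delta)\ge F(\Delta')-hF(-E_1)-hF(-E_2)\ge2\gamma(1-2h)-5h\ge2\gamma-6h=\gamma .$$

Homogeneity gives (8). ∎

Thus (7) and (8) hold together with probability at least $1-3e^{-t_\eta}\ge1-\eta$. The rest of the argument is deterministic.

### B.2 Rank-constrained least squares

*Proof of Theorem 2.* Take $k=k_r$ and $\rho=\sigma\sqrt{N_k/n}$, so that (6) holds once $n\ge N_k$. The error $\Delta=\widehat M-M^*$ has rank at most $k$ and makes the left side of (7) nonpositive. Therefore

$$\gamma\|\Delta\|_F\le F(\Delta)\le3\rho,$$

which is (4). ∎

The noiseless case $\sigma=0$ is also covered. There $w_i=\epsilon_i=0$, so (7) always holds, $F$ does not depend on $\rho$, and we may let $\rho\downarrow0$.

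### B.3 Nuclear norm counterpart

*Proof of Theorem 3.* Take $k=\lceil(18/\gamma)^2\rceil r$ and $\rho=\lambda\sqrt k/6$, so that $\gamma\rho\ge3\lambda\sqrt r$. Since $N_k\le kN_1$, condition (6) holds when $n\ge N_k$ and $\lambda\ge6\sigma\sqrt{N_1/n}$. Both follow from the hypotheses for suitable $C_K$ and $c_K$. Put $\Delta=\widehat M_\lambda-M^*$.

Split the singular value decomposition of $\Delta$, in decreasing order, into consecutive blocks $\Delta_0,\Delta_1,\dots$ of $k$ terms, the last possibly shorter. For $j\ge1$, each singular value of $\Delta_j$ is at most $\|\Delta_{j-1}\|_*/k$. Hence $\sum_{j\ge1}\|\Delta_j\|_F\le\|\Delta\|_*/\sqrt k$. Sublinearity and (8) give

$$F(\Delta)\ge F(\Delta_0)-\sum_{j\ge1}F(-\Delta_j)\ge\gamma\|\Delta\|_F-\frac{3\|\Delta\|_*}{\sqrt k}. \tag{10}$$

Let $P$ and $Q$ be the orthogonal projections onto the column and row spaces of $M^*$. Put $\Delta_\perp=(I-P)\Delta(I-Q)$ and $\Delta_T=\Delta-\Delta_\perp$. Then $\|M^*+\Delta_\perp\|_*=\|M^*\|_*+\|\Delta_\perp\|_*$, while $\operatorname{rank}\Delta_T\le2r$ and $\|\Delta_T\|_F\le\|\Delta\|_F$. Consequently,

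$$\|M^*\|_*-\|M^*+\Delta\|_*\le\|\Delta_T\|_*-\|\Delta_\perp\|_*\le2\|\Delta_T\|_*-\|\Delta\|_*\le3\sqrt r\,\|\Delta\|_F-\|\Delta\|_* .$$

By optimality of $\widehat M_\lambda$, the left side of (7) is at most $\lambda$ times this quantity. Inserting (10) yields

$$2\gamma\rho\|\Delta\|_F-\lambda\|\Delta\|_*-6\rho^2\ \le\ \gamma\rho\|\Delta\|_F-\lambda\|\Delta\|_* .$$

Thus $\|\Delta\|_F\le6\rho/\gamma=\lambda\sqrt k/\gamma$, and $k\le C_Kr$. ∎

**The source paper's penalty.** Put $q=d+t_\eta$. The choice made there,

$$\lambda=c_K\sigma\Big(\sqrt{q/n}+\frac qn\sqrt{\log(2n)+t_\eta}\Big),$$

is admissible in Theorem 3. It gives the two-term bound $C_K\sigma^2r\{q/n+q^2(\log(2n)+t_\eta)/n^2\}$ of that paper's Theorem 4. Since $\log(2n)\le n/(2q)+\log(2q)$, the second term is at most the first when $n\ge2q(\log(2q)+t_\eta)$. This gives its simplified bound as well.

## C COMPARISON WITH EXISTING PROOFS

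**Ingredients.** The shortest earlier route to the upper bounds that we know of replaces the small-ball method by the $\ell_1/\ell_2$ isometry and Cauchy–Schwarz. It still needs a separate bound on the operator norm of $G_n=n^{-1}\sum_i\epsilon_ix_{1,i}x_{2,i}^\top$. The present proof keeps only one of its two net arguments.

| | Source paper | $\ell_1/\ell_2$ isometry with a noise bound | This paper |
|---|---|---|---|
| Curvature | Paley–Zygmund, symmetrization, contraction, bounded differences, Bernstein with sphere nets | Bernstein with a low-rank net | Chernoff with a low-rank net |
| Noise–design term | Conditional Bernstein with sphere nets | Conditional Bernstein with sphere nets | No separate step |
| Noise vector | Bounds on $\lVert\epsilon\rVert_2$ and $\lVert\epsilon\rVert_\infty$ | The same two bounds | One bound on $\lVert\epsilon-w\rVert_2$ |
| Sample size for the rate $\sigma^2rd/n$ | $rd+d\log d$ | $rd+d\log d$ | $rd$ |

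For the lower bounds, Appendix A replaces the Varshamov–Gilbert and Grassmann packings, Fano's inequality, and the separate two-point arguments in small dimensions.

**Origin of the logarithm.** The logarithm is present in $\|G_n\|_{\rm op}$ itself. Take Gaussian noise and inputs with independent Rademacher coordinates, so that $\|x_{1,i}x_{2,i}^\top\|_{\rm op}=d$. Condition on the noise and on the input pair with the largest $|\epsilon_i|$. Jensen's inequality gives

$$\mathbb E\|G_n\|_{\rm op}\ge\frac dn\,\mathbb E\max_i|\epsilon_i|\gtrsim\frac{\sigma d\sqrt{\log n}}{n}.$$

At $n\asymp d$, this exceeds $\sigma\sqrt{d/n}$ by a factor of order $\sqrt{\log d}$. Lemma 2 avoids the loss by charging the largest noise values to the quadratic term.

**Dependence on $K$.** The threshold in Theorem 2 is $N_{k_r}\le CK^{16}\{k_rd\log(2K)+t_\eta\}$. Up to an absolute factor, this is no larger than the source paper's explicit threshold $K^{20}k_rd+K^{16}t_\eta$. The error constant $C_K$ is unspecified in both papers' statements. Ours involves a higher power of $K$ than tracking the source paper's proof would give.
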